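# The Reach of Generalized Prediction-Powered Inference, with Application to Classifier Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized prediction-powered inference (PPI) improves an estimator by re-running it on predicted outcomes and adding a weighted difference, called the rectifier. Its guarantee assumes that the prediction model makes this difference non-degenerate. We ask for which targets that assumption can be dropped. We answer the question for real-analytic functions of a mean vector, using the plug-in variance-minimizing weight. With a scalar weight, PPI is valid for every prediction model if and only if the target is the simple root of a single estimating equation. With a matrix weight, it is uniformly valid if and only if the parameters are ratios of means with a common denominator.

For every other scalar target, unlabeled data can do harm. With $n$ labels, $N\gg n$ unlabeled observations, and a weight tuned on the pooled data, the worst-case error is of exact order $n^{-1/2}(N/n)^{(k-1)/2}$ for an integer $k\ge2$. The PPI estimator of the area under the ROC curve can be inconsistent at a fixed distribution. Finally, when $N\gg n$, a different rectifier restores uniform validity for every analytic scalar target without changing the width of the confidence interval.

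## 1 Introduction

Suppose that we observe $n$ independent copies of $(X,Y)$ and $N$ further independent copies of $X$, and that a fixed model $f$ predicts $Y$ from $X$. Let $\hat\theta_n$ estimate a target $\theta_0$ from the labeled data. Write $\hat\theta^f_n$, $\hat\theta^f_N$ and $\hat\theta^f_{n+N}$ for the same estimator with $f(X)$ in place of $Y$, computed on the labeled, unlabeled and pooled samples. Zou, Witten and Williamson (2026) study

$$\hat\theta^{\rm PP}=\hat\theta_n+\hat\omega\,\big(\hat\theta^f_{n+N}-\hat\theta^f_n\big).\tag{1}$$

The difference in parentheses is the *rectifier*. The weight $\hat\omega$ estimates the slope in the regression of the influence function of $\hat\theta_n$ on that of $\hat\theta^f_n$. The construction appears to restrict neither the target nor the model. Two examples, each involving a binary status $S$ and a biomarker $R$, show that the target matters.

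> **Example 1:** The target is the true positive rate (TPR) of $R$ at a fixed threshold. Under moment conditions, the Wald interval based on (1) is valid uniformly over prediction models (Corollary 4.1).
>
> **Example 2:** The target is the area under the ROC curve (AUC). Let $R$ be uniform on $(0,1)$. Let $S=0$ when $R\le1/2$, and let $S$ be a fair coin otherwise. The model predicts $1/4$ and $3/4$ in these two regions. If the rectifier's influence function is estimated from the pooled sample and $N/n\to\infty$, then
> $$\frac{n}{\sqrt N}\big(\hat\theta^{\rm PP}-\theta_0\big)\xrightarrow{d}\frac{2+Z_1^2}{9Z_2}\tag{2}$$
> for independent standard normal $Z_1,Z_2$ (Theorem 4.2). Coverage tends to zero, and the estimator is inconsistent once $N$ is of order $n^2$.

PPI was introduced for M- and Z-estimation (Angelopoulos et al., 2023a,b). Estimators of the form (1) go back to Chen and Chen (2000), and were developed for general targets by Miao and Lu (2024), Kluger et al. (2025) and Zou et al. (2026). Their theory leaves two gaps.

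1. *It places a condition on the prediction model.* Zou et al. exclude first-order degeneracy of the rectifier, and Kluger et al. require the weight to have a finite limit. Example 2 violates these conditions, so it contradicts neither paper. However, an analyst who treats $f$ as a black box has no control over them.
2. *It concerns one fixed distribution.* Rescaling the rectifier does not change (1), because the weight compensates. A weak rectifier is therefore magnified, together with its nonlinear part. Pointwise asymptotics do not detect this.

We therefore ask: **for which targets can (1) be used with an arbitrary prediction model?** We make four contributions.

- We characterize these targets among analytic functions of a mean vector. For a scalar weight they are exactly the one-dimensional Z-estimands. For a matrix weight they are exactly the linear-fractional maps.
- We find the exact worst-case rate of (1) for each analytic scalar target.
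- We show that, when $N\gg n$, the rectifier $(N/n)(\hat\theta^f_N-\hat\theta^f_{n+N})$ is uniformly valid for all such targets.
- We find every prediction model that makes the rectifier degenerate for the AUC of a continuous biomarker. We also show that TPR and the false positive rate (FPR) can be tuned safely one at a time, but not jointly.

Section 2 gives the characterization, and Section 3 gives the rate and the new rectifier. Section 4 treats classifier metrics, and Section 5 discusses limitations. Proofs appear in the Appendix.

## 2 Targets that tolerate any prediction model

### 2.1 The estimator and a notion of validity

Let $Y$ take values in $\mathcal Y\subset\mathbb R^m$, and let $F=f(X)$ take values in the convex hull of $\mathcal Y$. Let $\Omega$ be a nonempty open convex subset of that hull. Throughout, $\Phi:\Omega\to\mathbb R^d$ is real-analytic, and its Jacobian $J$ has rank $d$ at some point. With $\mu=\mathbb E[Y]$ and $\nu=\mathbb E[F]$, the target is $\theta_0=\Phi_1(\mu)$. This covers any analytic functional of a categorical distribution: $Y$ is then an indicator vector, and $F$ is a vector of predicted probabilities.

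Put $M=n+N$ and assume $n/N\to\lambda\in[0,\infty)$. Subscripts $n$, $N$ and $M$ indicate labeled, unlabeled and pooled averages. Then

$$\hat\theta_n=\Phi_1(\bar Y_n),\qquad \hat\theta^{\rm PP}=\hat\theta_n+\hat\omega^\top\{\Phi(\bar F_M)-\Phi(\bar F_n)\}.$$

For $d=1$ this is (1). For $d\ge2$ it is the first coordinate of the estimator that tunes $d$ parameters jointly with a weight matrix. Estimators may be defined arbitrarily when an average falls outside $\Omega$.

Zou et al. allow any consistent estimator of the weight. We use the plug-in. Let $\hat\phi_i=\nabla\Phi_1(\bar Y_n)^\top Y_i$ and $\hat\psi_i=J(\tilde F)F_i$, where $\tilde F=\bar F_M$ (*pooled tuning*) or $\tilde F=\bar F_n$ (*labeled tuning*). Using empirical moments over the labeled sample and the Moore–Penrose inverse, set

$$\hat\omega=\widehat{\rm Var}(\hat\psi)^+\,\widehat{\rm Cov}(\hat\psi,\hat\phi),\qquad \hat\sigma^2=\widehat{\rm Var}(\hat\phi)-\frac NM\widehat{\rm Var}(\hat\omega^\top\hat\psi).\tag{3}$$

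The resulting Wald interval is never wider than the labeled-only interval. The issue is whether it covers. Let $\phi=\nabla\Phi_1(\mu)^\top(Y-\mu)$.

**Assumption 2.1** (The class $\mathcal P(K,L)$). For a compact $K\subset\Omega$ and $L<\infty$, the law of $(Y,F)$ satisfies:

- $\mu,\nu\in K$ and $\mathbb E|Y|^4+\mathbb E|F|^4\le L$;
- $\mathbb E\{u^\top(F-\nu)\}^4\le L\,{\rm Var}(u^\top F)^2$ for every $u$;
- ${\rm Var}(\phi-u^\top F)\ge1/L$ for every $u$.

These conditions ensure that averages are approximately normal and that the labels are needed. They do not require the predictions to be accurate or the rectifier to be non-degenerate.

An estimator $\hat\theta$ is *valid* along a sequence of laws if $\sqrt n(\hat\theta-\theta_0)/\hat\sigma\xrightarrow{d}{\rm N}(0,1)$. It is *uniformly valid* if this holds along every sequence in every class $\mathcal P(K,L)$. It is *pointwise valid* if this holds at every fixed law in these classes.

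### 2.2 A characterization

For $d=1$, call $\Phi$ a *Z-estimand* if $I=\Phi(\Omega)$ is an open interval and there is a function

$$G(t,z)=a(t)^\top z-b(t),\qquad a,b\text{ analytic on }I,$$

such that, for each $z\in\Omega$, $\Phi(z)$ is the only root of $G(\cdot,z)$ in $I$ and this root is simple. Thus $\theta_0$ solves the single equation $\mathbb E[G(\theta_0,Y)]=0$. When $Y$ is an indicator vector, every estimating function is affine in $Y$, so the affine form is no restriction.

Call $\Phi$ *linear-fractional* if $\Phi=p/\ell$, where $p$ is an affine map and $\ell$ is an affine scalar function with no zero in $\Omega$.

**Theorem 2.1** (When the prediction model can be arbitrary). *Fix either tuning and any $\lambda\in[0,\infty)$.*

1. *For $d=1$, the following are equivalent: $\hat\theta^{\rm PP}$ is pointwise valid; $\hat\theta^{\rm PP}$ is uniformly valid; $\Phi$ is a Z-estimand.*
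2. *For $d\ge2$, $\hat\theta^{\rm PP}$ is uniformly valid if and only if $\Phi$ is linear-fractional.*

We prove Theorem 2.1 in Appendix A.3. Among summaries of a $2\times2$ table, accuracy, TPR, FPR, precision and the $F_1$ score are Z-estimands. Youden's index, Cohen's kappa and the Matthews correlation are not. Each of these three vanishes exactly on the independent tables, which form a non-convex set, whereas a Z-estimand has convex level sets.

The next two results describe how validity fails. In both, $(Y,\xi)$ has a fixed, finitely supported law with $\mu\in\Omega$, and $\xi$ has mean zero and identity covariance. We put $\beta=\mathbb E[\phi\xi]$ and assume $\tau^2={\rm Var}(\phi)-|\beta|^2>0$. The variables $Z_0,Z_1,Z_2$ are independent standard normals.

**Proposition 2.2** (A critical point along a line). *Let $d=1$ and $F=z+u\xi$, with $z\in\Omega$, $\xi$ scalar and $\beta\ne0$. Suppose that $\Phi(z+tu)-\Phi(z)=ct^k+O(t^{k+1})$, where $c\ne0$ and $k\ge2$.*

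1. *If $\lambda=0$ and tuning is pooled, then*
$$\sqrt n\Big(\frac nN\Big)^{(k-1)/2}\big(\hat\theta^{\rm PP}-\theta_0\big)\xrightarrow{d}-\frac{\beta Z_1^k}{kZ_2^{k-1}},\tag{4}$$
*and coverage tends to zero.*
2. *If $\lambda=0$ and tuning is labeled, the studentized error converges to ${\rm N}\big(0,\,1+(1-1/k)^2\beta^2/\tau^2\big)$.*
3. *If $\lambda>0$, then under either tuning the studentized error converges to a law with no finite mean.*

**Proposition 2.3** (A line with a curved image). *Let $d\ge2$ and $z\in\Omega$. Suppose that $J(z)u$ and $J(z)v$ are linearly independent and that*

$$\partial_u^2\Phi(z)=c_1J(z)u+c_2J(z)v,\qquad c_2\ne0.$$

*Let $F=z+u\xi_1+\delta_nv\xi_2$, where $0<\delta_n=o(n^{-1/2})$ and $\beta_2\ne0$. Then*

$$n\delta_n\big(\hat\theta^{\rm PP}-\theta_0\big)\xrightarrow{d}\mp\frac{c_2\beta_2}{2(1+\lambda)}Z_1^2,$$

*with the minus sign for pooled tuning and the plus sign for labeled tuning. Coverage tends to zero, and the estimator diverges if $n\delta_n\to0$.*

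**Remark 2.1.** The failure in Proposition 2.2 does not need exact degeneracy, and it persists if the weight is known. Take $k=2$ and $\lambda=0$, and shift $F$ by $hu/\sqrt n$ with $h\neq0$. The rectifier is then non-degenerate for all large $n$. With either pooled tuning or the exact population weight,

$$\sqrt n\big(\hat\theta^{\rm PP}-\theta_0\big)\xrightarrow{d}\tau Z_0-\frac{\beta}{2h}Z_1^2 .$$

### 2.3 Connections to elicitability and singular Wald tests

The geometry behind Theorem 2.1 is classical. The link between convex level sets and estimating equations is central to the theory of elicitable functionals (Lambert et al., 2008; Steinwart et al., 2014). The chord identity in our proof is the one that characterizes pseudolinear functions (Chew and Choo, 1984). The rigidity for $d\ge2$ is a local form of the fundamental theorem of projective geometry. We prove the versions that we need. The new statement is that these conditions are necessary and sufficient for the validity of PPI.

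At regular points, nonlinear control variates behave like linear ones (Glynn and Whitt, 1989). The closest work on singular points concerns Wald tests (Dufour et al., 2013; Drton and Xiao, 2016), where ratios of Gaussian polynomials also arise. There, as for the degenerate semi-supervised U-statistics of Kim et al. (2024), the quantity of interest is itself singular. Here the labeled estimator is regular, and the singularity enters only through the attempt to improve it.

Within PPI, Mani et al. (2025) quantify the finite-sample cost of tuning for a mean. Chen et al. (2026) compare risks of ridge-stabilized regression estimators near a singular auxiliary covariance. Neither asks which targets tolerate every model.

## 3 PPI with abundant unlabeled data

In this section, $d=1$, $N/n\to\infty$, and tuning is pooled.

### 3.1 The worst-case rate

Call a nonzero polynomial $p$ a *profile* of $\Phi$ on $K$ if

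$$\{\Phi(z_j+tu_j)-\Phi(z_j)\}/c_j\to p(t)$$

locally uniformly in $t\in\mathbb C$, for some $z_j\in K$, real vectors $u_j\to0$ and real $c_j\ne0$. Here $\Phi$ is extended holomorphically near $K$. Lemma A.2 shows that profiles exist and have bounded degree. Let $k(K)$ be their largest degree.

**Theorem 3.1** (Exact worst-case rate). *Let $K$ have nonempty interior, and put*

$$\rho_n=n^{-1/2}(N/n)^{(k(K)-1)/2}.$$

1. *Along every sequence in $\mathcal P(K,L)$, $\hat\theta^{\rm PP}-\theta_0=O_p(\rho_n)$.*
2. *If $L$ is large enough, there is a sequence in $\mathcal P(K,L)$ along which $(\hat\theta^{\rm PP}-\theta_0)/\rho_n$ converges to an atomless law.*
3. *$\Phi$ is a Z-estimand if and only if $k(K)=1$ for all $K$. If $\Phi$ is a ratio of polynomials of degree at most $q$ whose denominator has no zero in $\Omega$, then $k(K)\le q$.*

For instance, Youden's index and Cohen's kappa are ratios of quadratics. For large $K$ and $L$, their worst-case error is of order $\sqrt N/n$. Their PPI estimators are uniformly consistent if and only if $N=o(n^2)$.

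### 3.2 A rectifier that works for every target

There are three pairwise differences among $\hat\theta^f_n$, $\hat\theta^f_N$ and $\hat\theta^f_{n+N}$. Zou et al. consider the two that involve $\hat\theta^f_n$. We use the third:

$$\hat\theta^\star=\hat\theta_n+\hat\omega\,\frac Nn\big(\hat\theta^f_N-\hat\theta^f_{n+N}\big).\tag{5}$$

Since

$$\frac Nn(\bar F_N-\bar F_M)=\bar F_M-\bar F_n,\tag{6}$$

the estimators (1) and (5) coincide for affine $\Phi$.

For nonlinear $\Phi$ they use different step sizes. The pooled average typically lies at distance at least of order $N^{-1/2}$ from a degenerate point. The original rectifier moves from it by about $n^{-1/2}$, which can far exceed that distance. The new rectifier moves by about $\sqrt n/N=o(N^{-1/2})$, so the gradient is nearly constant along the way.

**Theorem 3.2** (Uniform validity without non-degeneracy). *With $\hat\omega$ and $\hat\sigma$ as in (3), $\hat\theta^\star$ is uniformly valid for every analytic scalar $\Phi$.*

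Theorems 3.1 and 3.2 are proved in Appendix A.4. Because $\hat\sigma$ is unchanged, (5) moves the center of the interval and keeps its width. At a fixed law with a non-degenerate rectifier, it has the asymptotic variance found by Zou et al.

In the setting of Proposition 2.2, the variance of (5) is $\tau^2<{\rm Var}(\phi)$, so a degenerate rectifier is still useful. Capping $|\hat\omega|$ at a constant would also prevent the divergence in (4), but it would lose this entire gain.

**Remark 3.1.** For $d\ge2$ or $\lambda>0$, one can fall back on an ordinary linear control variate. Compute $\tilde F$ from a growing held-out unlabeled sample, and use the rectifier $J(\tilde F)(\bar F_M-\bar F_n)$. Its uniform validity is immediate from Lemma A.1.

## 4 Application to TPR, FPR, and AUC

Let $S\in\{0,1\}$ be the status and $R$ a biomarker contained in $X$. In this section, $f=f(X)\in[0,1]$ predicts $S$. For a threshold $r_0$, write $D=1(R>r_0)$.

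### 4.1 TPR and FPR

Take $Y=(DS,(1-D)S,D)$ and $F=(Df,(1-D)f,D)$. Let $\Omega$ correspond to tables with four positive cells. Then

$${\rm TPR}(z)=\frac{z_1}{z_1+z_2},\qquad{\rm FPR}(z)=\frac{z_3-z_1}{1-z_1-z_2}.$$

**Corollary 4.1** (Separate and joint tuning). *Tuned separately, the PPI estimators of TPR and FPR are uniformly valid.*

*Suppose instead that they are tuned jointly. Let $\zeta$ be a symmetric $\pm1$ covariate, independent of $D$, with $\mathbb E[DS\zeta]\ne0$. Let*

$$f=a+(b-a)D+\delta_nD\zeta,\qquad a\ne b\text{ in }(0,1),\quad 0<\delta_n=o(n^{-1/2}).$$

*If $(S,D,\zeta)$ has a fixed law with full support, then coverage for TPR tends to zero.*

Joint tuning can thus fail when the predictions are nearly a function of the classifier's own decision. No special value of $\Pr(D=1)$ is needed.

### 4.2 AUC

The AUC of a continuous biomarker is not a function of finitely many means, so we treat it directly. For a law $Q$ of $(R,f)$, define

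$$\Psi(Q)=\frac{\iint 1(r>r')\,f(1-f')\,dQ(r,f)\,dQ(r',f')}{\int f\,dQ\int(1-f)\,dQ}.$$

The estimators of Zou et al. evaluate $\Psi$ at empirical laws of $(R,S)$ and $(R,f)$. In (3), we take $\hat\phi_i$ and $\hat\psi_i$ to be the Gateaux derivatives of $\Psi$ toward the $i$th observation. They are evaluated at the labeled empirical law of $(R,S)$ and the pooled empirical law of $(R,f)$, respectively. Let $\phi$ and $\psi$ be their population versions.

Call $f$ a *critical step* if, for some threshold $r_0$ and some $a\ne b$ in $(0,1)$,

$$f=a+(b-a)D\ \text{ almost surely},\qquad\frac{\Pr(D=1)}{\Pr(D=0)}=\sqrt{\frac{a(1-a)}{b(1-b)}}.\tag{7}$$

An example is a model that splits the population at the median of $R$ and reports the same confidence on both sides.

**Theorem 4.2** (Degenerate models for the AUC). *Fix a law under which $R$ is continuous, $0<\mathbb E[f]<1$, and $S$ is not almost surely a function of $(R,f)$. Let $N/n\to\infty$.*

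1. *We have $\psi=0$ almost surely if and only if $f$ is constant, equals $D$ or $1-D$ for some threshold, or is a critical step.*
2. *If $f$ is not a critical step, then $\hat\theta^{\rm PP}$ is valid.*
3. *If $f$ is a critical step and ${\rm Cov}(\phi,D)\ne0$, then $nN^{-1/2}(\hat\theta^{\rm PP}-\theta_0)$ converges to an atomless law, and coverage tends to zero.*
4. *The estimator $\hat\theta^\star$ is valid in all cases.*

Appendix A.5 proves both results and derives (2).

## 5 Discussion

The generalized PPI estimator can be written down for any smooth target. Among analytic functions of means, it accepts an arbitrary prediction model exactly when the target is a one-dimensional Z-estimand or, for joint tuning, a linear-fractional map. For other scalar targets with $N\gg n$, estimator (5) removes the restriction and needs no tuning constant.

Our results have several limits. They are asymptotic and concern plug-in weights; we have not analyzed bootstrap weights or covariate distribution shift. The necessity part of Theorem 2.1 ranges over all predictions in the convex hull of $\mathcal Y$. When part of the outcome is always observed, fewer predictions are possible, which is why Section 4 constructs its examples separately. For $d\ge2$, the failing laws vary with $n$. For the AUC of a continuous biomarker, we prove validity of (5) at each fixed law, but not uniformly.

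## Appendix A: Proofs of main results

### A.1 A criterion for validity

Fix a sequence of laws in $\mathcal P(K,L)$; population quantities may depend on $n$. It suffices to prove convergence or tightness along a further subsequence of any subsequence. We may therefore assume that ${\rm Var}(F)$ has constant rank $r$.

Taylor's theorem gives $\hat\theta_n-\theta_0=\bar\phi_n+O_p(1/n)$. If $r=0$, then $\hat\omega=0$ and the estimator is $\hat\theta_n$, which is valid. So let $r\ge1$.

Write $F=\nu+B\xi$, where $B$ is $m\times r$ of rank $r$, and $\xi$ has mean zero and identity covariance. Put $\beta=\mathbb E[\phi\xi]$. Assumption 2.1 bounds $\|B\|$ and $\mathbb E|\xi|^4$, and gives ${\rm Var}(\phi)-|\beta|^2\ge1/L$. Write

$$\tilde F=\nu+B\tilde\xi,\qquad A=J(\tilde F)B,\qquad\Pi(A)=A^\top(AA^\top)^+A.$$

Thus $\Pi(A)$ is the orthogonal projection onto the row space of $A$. For every $A$,

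$$\|\Pi(A(I+E))-\Pi(A)\|\le3\|E\|\qquad\text{if }\|E\|\le1/2.\tag{8}$$

Indeed, a unit vector in the row space of $A$ is within $\|E\|$ of the row space of $A(I+E)$. In the other direction the distance is at most $2\|E\|$. Now use $\Pi-\Pi'=(I-\Pi')\Pi-\Pi'(I-\Pi)$.

By Chebyshev's inequality, $\hat\Sigma=\widehat{\rm Var}(\xi)=I+o_p(1)$ and $\hat c=\widehat{\rm Cov}(\xi,\hat\phi)=\beta+o_p(1)$. From (3),

$$A^\top\hat\omega=A^\top(A\hat\Sigma A^\top)^+A\hat c=\hat\Sigma^{-1/2}\,\Pi(A\hat\Sigma^{1/2})\,\hat\Sigma^{-1/2}\hat c.$$

Hence, however ill-conditioned $A$ may be,

$$A^\top\hat\omega=\Pi(A)\beta+o_p(1),\qquad\hat\sigma^2={\rm Var}(\phi)-\frac NM|\Pi(A)\beta|^2+o_p(1).\tag{9}$$

**Lemma A.1.** *The estimator $\hat\theta_n+\hat\omega^\top\Delta$ is valid if both of the following hold.*

- *(a) With probability tending to one, $\Delta=A\{\bar\xi_M-\bar\xi_n+o_p(n^{-1/2})\}$.*
- *(b) $\Pi(A)=\Pi_n+o_p(1)$ for orthogonal projections $\Pi_n$. Either $\Pi_n$ is independent of both samples, or $\lambda=0$ and $\Pi_n$ is a function of the unlabeled sample.*

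*Proof.* By (9), the estimation error equals

$$\frac1n\sum_{i\le n}\Big(\phi_i-\frac NM\beta^\top\Pi_n\xi_i\Big)+\frac NM\beta^\top\Pi_n\bar\xi_N+o_p(n^{-1/2}).$$

Put $v_n={\rm Var}(\phi)-(N/M)|\Pi_n\beta|^2$. Then $v_n\ge1/L$ and $\hat\sigma^2=v_n+o_p(1)$.

In the first case of (b), condition on $\Pi_n$. The two leading terms form a sum of independent centered variables with variance $v_n/n$. The Lyapunov ratio is $O(n^{-1/2})$ uniformly in $\Pi_n$, so the Berry–Esseen theorem applies.

In the second case, the term involving $\bar\xi_N$ is $o_p(n^{-1/2})$. Conditionally on the unlabeled sample, the first term has variance $(v_n+o(1))/n$, and the same argument applies. ∎

### A.2 Proofs of Propositions 2.2 and 2.3

*Proposition 2.2.* Put $g(t)=\Phi(z+tu)$. Then $A=g'(\tilde\xi)$ is nonzero with probability tending to one. By (9), $\hat\sigma^2\xrightarrow{p}\tau^2$ and

$$\hat\theta^{\rm PP}-\theta_0=\bar\phi_n+\{\beta+o_p(1)\}\frac{g(\bar\xi_M)-g(\bar\xi_n)}{g'(\tilde\xi)}+O_p(1/n).\tag{10}$$

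Jointly, $\sqrt n\bar\phi_n\to\tau Z_0+\beta Z_1$, $\sqrt n\bar\xi_n\to Z_1$ and $\sqrt N\bar\xi_N\to Z_2$ in distribution.

Let $\lambda=0$. Then $\sqrt N\bar\xi_M\to Z_2$, and $n^{k/2}$ times the numerator in (10) converges to $-cZ_1^k$. Under pooled tuning, $N^{(k-1)/2}g'(\tilde\xi)\to ckZ_2^{k-1}$, which gives (4). The limit has no atom at zero and the interval has width $O_p(n^{-1/2})$, so coverage tends to zero. Under labeled tuning, $n^{(k-1)/2}g'(\tilde\xi)\to ckZ_1^{k-1}$, so $\sqrt n(\hat\theta^{\rm PP}-\theta_0)\to\tau Z_0+(1-1/k)\beta Z_1$.

Let $\lambda>0$. Then $\sqrt n\bar\xi_M\to W$, where $(Z_1,W)$ is a non-singular Gaussian pair. The limit of $\sqrt n(\hat\theta^{\rm PP}-\theta_0)$ is

$$\tau Z_0+\beta Z_1+\beta\,\frac{W^k-Z_1^k}{k\tilde W^{k-1}},$$

where $\tilde W$ is $W$ or $Z_1$ according to the tuning. Away from the origin, the numerator is nonzero on the line $\tilde W=0$. The last term is therefore not integrable. ∎

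For Remark 2.1, add $h/\sqrt n$ to each argument of $g$ and $g'$ in (10). Then $n$ times the numerator converges to $-c(2hZ_1+Z_1^2)$. For both weights, $\sqrt n$ times the denominator converges to $2ch$.

*Proposition 2.3.* Here $A=[J(\tilde F)u,\ \delta_nJ(\tilde F)v]$ has rank two with probability tending to one, so $A^\top\hat\omega\xrightarrow{p}\beta$. Also, $\hat\omega$ lies in the column space of $A$. It follows that $\delta_n\hat\omega\xrightarrow{p}w$, where $w$ is the vector in the span of $J(z)u$ and $J(z)v$ satisfying $w^\top J(z)u=0$ and $w^\top J(z)v=\beta_2$.

Expanding about $\tilde F$ gives

$$\Phi(\bar F_M)-\Phi(\bar F_n)=A(\bar\xi_M-\bar\xi_n)\mp\tfrac12\partial_u^2\Phi(z)\,(\bar\xi_{M,1}-\bar\xi_{n,1})^2+o_p(1/n).$$

Multiply by $n\delta_n\hat\omega^\top$. The first term becomes $O_p(\sqrt n\delta_n)=o_p(1)$, and $n\delta_n(\hat\theta_n-\theta_0)$ has the same order. Finally, $w^\top\partial_u^2\Phi(z)=c_2\beta_2$ and $\sqrt n(\bar\xi_{M,1}-\bar\xi_{n,1})\xrightarrow{d}{\rm N}(0,1/(1+\lambda))$. ∎

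### A.3 Proof of Theorem 2.1

**Sufficiency.** We first show that both kinds of map satisfy the chord identity

$$\Phi(z')-\Phi(z)=\kappa(z,z')\,J(z)(z'-z)\tag{11}$$

near the diagonal $z=z'$, for a smooth scalar function $\kappa$ with $\kappa(z,z)=1$.

For $\Phi=p/\ell$, direct calculation gives $\kappa=\ell(z)/\ell(z')$. For a Z-estimand, put $t=\Phi(z)$ and $t'=\Phi(z')$. Differentiating $G(\Phi(z),z)=0$ gives

$$a(t)=-\partial_tG(t,z)\,\nabla\Phi(z).\tag{12}$$

Moreover,

$$0=G(t',z')-G(t,z)=(t'-t)\int_0^1\partial_tG\big(t+s(t'-t),z'\big)\,ds+a(t)^\top(z'-z).$$

So (11) holds with $\kappa$ equal to $\partial_tG(t,z)$ divided by the integral. The integral is nonzero near the diagonal because the root is simple.

Taking $z=\tilde F$ in (11) verifies condition (a) of Lemma A.1. Next, differentiate (11) in $z'$, set $(z,z')=(\nu,\tilde F)$, and multiply by $B$:

$$A=J(\nu)B\,\big\{\kappa I+\tilde\xi\,(\nabla_{z'}\kappa)^\top B\big\}=J(\nu)B\,\{I+o_p(1)\}.$$

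By (8), condition (b) holds with the non-random projection $\Pi(J(\nu)B)$.

**A law for the counterexamples.** Choose $\mu\in\Omega$ with $\nabla\Phi_1(\mu)\ne0$. Since $\mu$ is interior to the convex hull of $\mathcal Y$, some finitely supported law $\pi$ on $\mathcal Y$ has mean $\mu$ and non-singular covariance. For $0<\eta<1/\max|\phi|$, give $(Y,\xi)$ the mass function

$$\pi(y)\,2^{-r}\{1+\eta\,\phi(y)\,\xi_r\},\qquad\xi\in\{-1,1\}^r.\tag{13}$$

Then $\xi$ is uniform, $\beta_r=\eta{\rm Var}(\phi)\ne0$, the other coordinates of $\beta$ vanish, and $\tau^2>0$. For small $u$ and $v$, the laws in Propositions 2.2 and 2.3 built from (13) have $F\in\Omega$ and lie in a single class $\mathcal P(K,L)$.

**Necessity for $d=1$.** Uniform validity implies pointwise validity, so suppose the latter. By Proposition 2.2, the restriction of $\Phi$ to any line is either constant or has no critical point.

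In particular, $\nabla\Phi$ never vanishes: otherwise $\Phi$ would be constant on every line through one point, and hence constant. So $I=\Phi(\Omega)$ is an open interval. The same dichotomy and Rolle's theorem show that

$$\Phi(z')=\Phi(z)\iff\nabla\Phi(z)^\top(z'-z)=0.$$

Each level set $\{\Phi=t\}$ is thus the intersection of $\Omega$ with a hyperplane. On this connected set, the unit normal $\nabla\Phi/|\nabla\Phi|$ has a constant value $a(t)$, and $a(t)^\top z$ has a constant value $b(t)$.

Both $a$ and $b$ are analytic, since $\Phi$ has an analytic inverse along a short transversal segment. By construction, $G(t,z)=0$ if and only if $\Phi(z)=t$. Since $a(t)\ne0$, (12) shows that the root is simple.

**Necessity for $d\ge2$.** Suppose that $\hat\theta^{\rm PP}$ is uniformly valid, and work on a ball where $J$ has rank $d$. There, $\partial_u^2\Phi$ and $\partial_u\Phi$ must be linearly dependent for every $u$. Otherwise we could solve $Jv=\partial_u^2\Phi$, shrink $u$ and $v$, and apply Proposition 2.3.

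Consequently, as polynomials in $u$,

$$\partial_u^2\Phi_1\cdot\partial_u\Phi_j=\partial_u^2\Phi_j\cdot\partial_u\Phi_1\qquad(j=1,\dots,d).$$

The linear forms $\partial_u\Phi_1$ and $\partial_u\Phi_2$ are not proportional, so $\partial_u\Phi_1$ divides $\partial_u^2\Phi_1$. Write the quotient as $2\alpha_u$. It is linear in $u$ and smooth in $z$. Then $\partial_u^2\Phi=2\alpha_u\partial_u\Phi$, and polarization gives

$$\partial_u\partial_v\Phi=\alpha_u\partial_v\Phi+\alpha_v\partial_u\Phi.\tag{14}$$

Put $Q(u,w)=\partial_w\alpha_u-\alpha_u\alpha_w$. Differentiating (14) and substituting (14) again,

$$\partial_w\partial_u\partial_v\Phi=Q(u,w)\partial_v\Phi+Q(v,w)\partial_u\Phi+2\big(\alpha_u\alpha_v\partial_w\Phi+\alpha_u\alpha_w\partial_v\Phi+\alpha_v\alpha_w\partial_u\Phi\big).$$

The left side and the last term are symmetric in $(u,v,w)$. Comparing the triples $(u,u,w)$ and $(u,w,u)$ yields

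$$\{2Q(u,w)-Q(w,u)\}\,\partial_u\Phi=Q(u,u)\,\partial_w\Phi.$$

For a dense set of pairs $(u,w)$, the vectors $\partial_u\Phi$ and $\partial_w\Phi$ are independent. For these pairs $2Q(u,w)=Q(w,u)$, and by symmetry $2Q(w,u)=Q(u,w)$. Hence $Q\equiv0$.

Thus $\partial_w\alpha_u=\alpha_u\alpha_w$ is symmetric, so $\alpha_u=-\partial_u\log\ell$ for a positive function $\ell$ on the ball. The identity $Q\equiv0$ says that $\ell$ has zero Hessian. Equation (14) then says that $\ell\Phi$ has zero Hessian. So $\ell$ and $p=\ell\Phi$ are affine, and $\ell\Phi=p$ holds on all of $\Omega$ by analytic continuation.

If $\ell$ vanished somewhere in $\Omega$, then $p$ would vanish on the hyperplane $\{\ell=0\}$, and $\Phi$ would be constant. Therefore $\Phi$ is linear-fractional. ∎

### A.4 Proofs of Theorems 3.1 and 3.2

The following lemma uses Bautin's method of studying the ideal of Taylor coefficients; see Françoise and Yomdin (1997). We rely on two textbook facts.

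- The local ring of germs of holomorphic functions at a point is Noetherian (Gunning and Rossi, 1965, Chapter II).
- In a Noetherian local ring with maximal ideal $\mathfrak m$, every ideal $\mathcal I$ satisfies $\bigcap_s(\mathcal I+\mathfrak m^s)=\mathcal I$. This is Krull's theorem (Atiyah and Macdonald, 1969, Chapter 10).

**Lemma A.2.** *Let $d=1$. There is an integer $k_0$, depending only on $\Phi$ and $K$, with the following property. Let $z_j\in K$, and let $U_j\to0$ be real $m\times r$ matrices with $r\le m$. Suppose that no $g_j(t)=\Phi(z_j+U_jt)-\Phi(z_j)$ is identically zero. Then, along a subsequence and for some $c_j>0$, $g_j/c_j$ converges locally uniformly on $\mathbb C^r$ to a non-constant polynomial of degree at most $k_0$.*

*Proof.* For $w=(z,V)$, expand

$$h(w,t)=\Phi(z+Vt)-\Phi(z)=\sum_{|\alpha|\ge1}h_\alpha(w)\,t^\alpha.$$

Fix $w_0$ in the compact set $\mathcal W=K\times\{\|V\|=1\}$. By the Noetherian property, the ideal generated by the germs of all $h_\alpha$ at $w_0$ is generated by those with $|\alpha|\le k_0$, for some $k_0$.

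Let $\mathcal I$ be the ideal that these finitely many coefficients generate among germs in $(w,t)$ at $(w_0,0)$. Truncating the series shows that $h\in\mathcal I+\mathfrak m^s$ for every $s$. Hence $h\in\mathcal I$, and so

$$|h(w,t)|\le C\,H(w),\qquad H(w)=\max_{|\alpha|\le k_0}|h_\alpha(w)|,$$

for $w$ near $w_0$ and $t$ in a complex polydisc of some radius $\delta$. By compactness, one choice of $k_0$, $C$ and $\delta$ serves for all $w\in\mathcal W$ and all $r\le m$. Cauchy's estimates give $|h_\alpha(w)|\le CH(w)\delta^{-|\alpha|}$ for every $\alpha$.

Write $U_j=s_jV_j$ with $\|V_j\|=1$, and put $w_j=(z_j,V_j)$. Since $g_j\not\equiv0$, we have $H(w_j)>0$. For large $j$,

$$c_j:=\max_{|\alpha|\le k_0}|h_\alpha(w_j)|\,s_j^{|\alpha|}\ge H(w_j)\,s_j^{k_0}.$$

On compact sets, the terms of $g_j$ of degree above $k_0$ sum to $O(H(w_j)s_j^{k_0+1})=o(c_j)$. The remaining coefficients of $g_j/c_j$ have maximum modulus one, so they have a nonzero subsequential limit. ∎

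Any such limit has degree at most $k(K)$. To see this, restrict it to a real line through the origin on which its leading homogeneous part is nonzero; the restriction is a profile.

*Proof of Theorem 3.2.* Put $g_n(t)=\Phi(\nu+Bt/\sqrt N)-\Phi(\nu)$. Along a subsequence on which $g_n\equiv0$, we have $\hat\omega=0$ and validity is immediate.

Otherwise, by Lemma A.2, we may assume that $g_n/c_n\to p$ together with derivatives. Let $T=\sqrt N\bar\xi_N$. Then $T\xrightarrow{d}{\rm N}(0,I)$ and $\sqrt N\bar\xi_M=T+o_p(1)$. Uniformly over $z$ on the segment joining $\bar F_M$ and $\bar F_N$,

$$J(z)B=\sqrt N\,c_n\{\nabla p(T)^\top+o_p(1)\}.\tag{15}$$

The closed set $\{\nabla p=0\}$ has Lebesgue measure zero, so $1/|\nabla p(T)|=O_p(1)$. Condition (b) of Lemma A.1 therefore holds with $\Pi_n=\Pi(\nabla p(T)^\top)$.

By (6) and the mean value theorem, the rectifier in (5) equals $A'(\bar\xi_M-\bar\xi_n)$, where $A'=J(z)B$ for some $z$ on the segment. By (15), $|A'-A|/|A|=o_p(1)$. Since $A$ is a row vector,

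$$A'=A\{I+A^\top(A'-A)/|A|^2\}=A\{I+o_p(1)\}.$$

This verifies condition (a). ∎

*Proof of Theorem 3.1.* Write $k=k(K)$.

(1) Keep the notation above. The case $g_n\equiv0$ is trivial. Otherwise, (9) and (15) give $\hat\omega=O_p\{1/(\sqrt Nc_n)\}$.

Apply Lemma A.2 again, now with $U_n=B/\sqrt n$. Along a subsequence, $g_n(\sqrt{N/n}\,t)/c_n'$ converges to a non-constant polynomial of degree at most $k$. Hence the rectifier in (1) is $O_p(c_n')$.

Choose a monomial $t^\alpha$ with a nonzero coefficient in this polynomial. Its coefficient in $g_n$ is of exact order $c_n'(n/N)^{|\alpha|/2}$, and is also $O(c_n)$. Thus $c_n'/c_n=O\{(N/n)^{k/2}\}$. The weighted rectifier is therefore $O_p\{N^{-1/2}(N/n)^{k/2}\}=O_p(\rho_n)$.

(2) Since $K$ has nonempty interior, we can take $\mu\in K$ in (13). If $k=1$, use a constant predictor.

Let $k\ge2$, and let $p$ be a monic profile of degree $k$. Each $\Lambda^{-k}p(\Lambda t)$ is a profile. Letting $\Lambda\to\infty$, a diagonal argument shows that $t^k$ is a profile. We can thus choose $z_n\in K$, $c_n\ne0$ and $u_n=o(n^{-1/2})$ such that

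$$\big|\{\Phi(z_n+tu_n)-\Phi(z_n)\}/c_n-t^k\big|\le N^{-k}\qquad\text{for complex }|t|\le n.$$

By Cauchy's estimate, the derivatives also differ by at most $N^{-k}$ on $|t|\le n-1$.

Take $F=z_n+\sqrt n\,u_n\xi$, with $(Y,\xi)$ as in (13) and $r=1$. With probability tending to one, the fraction in (10) equals

$$\frac{(\sqrt n\bar\xi_M)^k-(\sqrt n\bar\xi_n)^k+O(N^{-k})}{\sqrt n\,\{k(\sqrt n\bar\xi_M)^{k-1}+O(N^{-k})\}}.$$

The error terms are negligible, so (4) holds along this sequence.

(3) For a Z-estimand, (11) forces every profile to be linear. For any other $\Phi$, Appendix A.3 shows that some non-constant restriction to a line has a critical point. This gives a profile of degree at least two.

If $\Phi$ is rational as stated, then $\Phi(z_j+tu_j)-\Phi(z_j)$ is a polynomial of degree at most $q$ divided by a function that converges, along a subsequence, to a nonzero constant. So $k\le q$. ∎

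### A.5 Proofs of Corollary 4.1 and Theorem 4.2

*Corollary 4.1.* Each rate has the form $p/\ell$, so it is a Z-estimand with $G(t,z)=p(z)-t\ell(z)$.

For joint tuning, $F$ has the form in Proposition 2.3. Here $\xi_1$ and $\xi_2$ are the standardized versions of $D$ and $D\zeta$, and $u$ and $v$ are positive multiples of $(b,-a,1)$ and $(1,0,0)$. Along $u$, both rates have positive derivatives. Along $v$, TPR has a positive derivative and FPR a negative one. So $Ju$ and $Jv$ are independent.

Along $u$, the rates trace the curve

$${\rm TPR}=\frac{\varrho\,{\rm FPR}}{1+(\varrho-1){\rm FPR}},\qquad\varrho=\frac{b(1-a)}{a(1-b)}\ne1.$$

Its curvature is nonzero, so $c_2\ne0$. Finally, $\phi=S(D-\theta_0)/\mathbb E[S]$. Thus $\beta_2$ is a nonzero multiple of $\mathbb E[DS\zeta]$, and full support gives $\tau^2>0$. ∎

*Theorem 4.2.* Let $U$ be the probability integral transform of $R$. Put $p=\mathbb E[f]$ and $q=1-p$, and let $\vartheta$ be the population value of $\Psi$ for $(R,f)$. Differentiating $\Psi$ gives

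$$pq\,\psi=f\,(U-c)-H(U),\tag{16}$$

where

$$c=p(1-\vartheta)+q\vartheta\in(0,1),\qquad H(u)=\int_0^u\mathbb E[f\mid U=s]\,ds-p(1-\vartheta).$$

The same formula with $S$ in place of $f$ gives $\phi$. It shows that $\mathbb E[{\rm Var}(\phi\mid R,f)]>0$, so every residual variance below is positive.

*Part 1.* Suppose $\psi=0$. Then $f=H(U)/(U-c)$ almost surely, so $H'(u)(u-c)=H(u)$ almost everywhere. Since $H$ is absolutely continuous, $H(u)/(u-c)$ is constant on each side of $c$. Thus $f=a+(b-a)D$ for some threshold and some $a,b\in[0,1]$.

For any such $f$, put $p_t=a+(b-a)t$ and $q_t=1-p_t$. Let $Q$ be a law with $Q(D=1)=t$ whose atoms have masses $w_i$. Counting pairs within and between the two groups gives

$$\Psi(Q)=g(t)-\frac{\sum_iw_i^2f_i(1-f_i)}{2p_tq_t},\qquad g(t)=\frac12+\frac{(b-a)\,t(1-t)}{2p_tq_t}.\tag{17}$$

Hence $\psi=g'(t_0)(D-t_0)$, where $t_0=\Pr(D=1)$. Moreover,

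$$\frac{p_tq_t}{t(1-t)}=b(1-b)\frac t{1-t}+a(1-a)\frac{1-t}t+a(1-b)+b(1-a).$$

If $a=b$ or $\{a,b\}=\{0,1\}$, then $g$ is constant. If exactly one of $a,b$ lies in $\{0,1\}$, then $g'$ never vanishes. Otherwise $g$ has exactly one critical point, given by (7), and $g''\ne0$ there. This proves part 1.

*Parts 2 and 4 when $f$ is not a critical step.* By the Glivenko–Cantelli theorem, $\hat\phi_i$ and $\hat\psi_i$ are consistent uniformly in $i$. The functional $\Psi$ is a smooth function of V-statistics with bounded kernels. The Hoeffding decomposition therefore gives

$$\hat\theta_n=\theta_0+\bar\phi_n+O_p(1/n),\qquad\hat\theta^f_j=\vartheta+\bar\psi_j+O_p(1/j)\quad(j=n,N,M).$$

So both rectifiers equal $\bar\psi_M-\bar\psi_n+O_p(1/n)$. If ${\rm Var}(\psi)>0$, the weight converges, and both estimators are valid by Slutsky's theorem. If $f$ is constant or equals $D$ or $1-D$, then (17) gives $\hat\psi_i=0$ for all $i$. Both estimators then equal $\hat\theta_n$.

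*Parts 3 and 4 for a critical step.* Put

$$e(t)=\frac{(1-t)\,a(1-a)+t\,b(1-b)}{2p_tq_t},\qquad v_0=t_0(1-t_0),\qquad\gamma=\frac{{\rm Cov}(\phi,D)}{v_0}.$$

By (17), $\hat\theta^f_j=g(\bar D_j)-e(\bar D_j)/j$. Differentiating (17) gives $\hat\psi_i=A(D_i-\bar D_M)$, where $A=g'(\bar D_M)+O_p(1/M)$. Hence

$$A\hat\omega\xrightarrow{p}\gamma,\qquad\hat\sigma^2\xrightarrow{p}{\rm Var}(\phi-\gamma D).$$

Jointly,

$$\sqrt N A\xrightarrow{d}g''(t_0)\sqrt{v_0}\,Z_2,\qquad n\big(\hat\theta^f_M-\hat\theta^f_n\big)\xrightarrow{d}e(t_0)-\tfrac12g''(t_0)v_0Z_1^2.$$

It follows that

$$\frac n{\sqrt N}\big(\hat\theta^{\rm PP}-\theta_0\big)\xrightarrow{d}\gamma\,\frac{e(t_0)-g''(t_0)v_0Z_1^2/2}{g''(t_0)\sqrt{v_0}\,Z_2},\tag{18}$$

which proves part 3.

For the new rectifier, the mean value theorem gives

$$\frac Nn\big(\hat\theta^f_N-\hat\theta^f_M\big)=g'(t^\dagger)(\bar D_M-\bar D_n)+O_p(1/N),$$

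where $t^\dagger=\bar D_M+o_p(N^{-1/2})$. Thus $g'(t^\dagger)/A\xrightarrow{p}1$. Since $\hat\omega=O_p(\sqrt N)$,

$$\hat\theta^\star-\theta_0=\bar\phi_n-\gamma(\bar D_n-t_0)+o_p(n^{-1/2}).$$

This completes part 4. ∎

In Example 2, $t_0=1/2$, $v_0=1/4$, $e(t_0)=3/8$ and $g''(t_0)=-3/2$. By (16), $\mathbb E[\phi\mid R]$ is the influence function for the step with $(a,b)=(0,1/2)$. For that step, $g(t)=1-t/\{2(2-t)\}$, so $\gamma=-4/9$. Substituting into (18) gives (2).
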